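# An Exact Graph Criterion for Converse Small-Gain Theorems in Linear Infinite Networks of Bounded Degree and Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven designs for linear infinite networks on $\ell^2$ combine local Lyapunov functions through a small-gain condition. We determine how much this step can lose when each Lyapunov function and each controller may use the states within a fixed but arbitrarily large distance. For graphs of bounded degree, and subsystems with uniformly bounded dimensions and matrices, the answer is one number $\mathfrak m(G)\ge1$ attached to the graph. Every stabilizable network on $G$ has such a small-gain certificate if and only if $\mathfrak m(G)=1$. The certificate can then be chosen to cover all models consistent with sufficiently accurate data. On any such graph, networks $\dot x=Ax$ with $\|A+I\|<1/\mathfrak m(G)$ have a certificate, and this threshold is sharp. The index equals one for hyperbolic graphs, equals the square root of the growth rate for amenable Cayley graphs, and exceeds one for graphs containing expanders.

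## 1. Introduction

Small-gain theory reduces the stability of an infinite network to local dissipation inequalities and one spectral condition on their gains (Kawan et al., 2021). Zaker et al. (2026a) obtain the local inequalities from noisy data of unknown linear subsystems, and Zaker et al. (2026b) treat polynomial subsystems. These conditions are only sufficient. For a single linear system, quadratic stabilization from noisy data has an exact test (van Waarde et al., 2022). It is therefore natural to ask what the composition step costs: *if a network is stabilizable and its data are accurate, can local Lyapunov functions always be chosen to satisfy the small-gain condition?*

A subsystem may be stabilized through its neighbours, so the local functions must be allowed to overlap, as in Ikeda and Šiljak (1981). Converse results based on finite-step Lyapunov functions are known for finite networks (Geiselhart et al., 2015) and for discrete-time infinite networks on $\ell^\infty$ (Noroozi et al., 2022). They do not depend on the large-scale geometry of the graph. On $\ell^2$, however, stability can rest on cancellations at every length scale, which nonnegative gains cannot record.

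Such cancellations are measured by the order spectral radius of an operator (Schaefer, 1977; Arendt, 1981). For finitely supported convolutions, it equals the usual spectral radius on groups of subexponential growth, by the argument of Hulanicki (1966), and on free groups, by the inequality of Haagerup (1979). Equality can fail on amenable groups (Jenkins, 1970). Related results for matrix algebras include bounds on powers under polynomial growth (Shin and Sun, 2019) and a failure of inverse-closedness (Tessera, 2010). To our knowledge, neither the graphs on which equality holds for all finite-range matrices nor the largest gap on a given graph has been determined.

**Contribution.** We settle both questions for graphs of bounded degree and subsystems of bounded dimension. The largest ratio of the two spectral radii over nearest-neighbour matrices equals an index $\mathfrak m(G)$ defined by weighted paths (Theorem 3). This gives a necessary and sufficient graph condition for a converse small-gain theorem (Theorem 1), and a sharp stability margin for certification when the converse fails (Theorem 2). We evaluate or bound the index for several classes of graphs (Theorem 4). The results concern the existence of certificates; we do not claim an efficient algorithm for finding them.

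**Notation.** We write $|\cdot|_2$ for the Euclidean and $\ell^2$ norms, $\|\cdot\|$ for the induced norm, $\|\cdot\|_{1,1}$ for the norm induced by $\ell^1$, and $r(\cdot)$ for the spectral radius. The modulus $|M|$, the power $M^{\circ p}$, the product $\circ$ and the order $\le$ are entrywise.

The graph $G$ is connected and undirected, with vertex set $\mathbb N^+$ and bounded degree. Its distance is $d$ and its closed balls are $\mathcal B(i,R)$. We set
$$
\operatorname{vol}(R)=\max_i\operatorname{Card}\mathcal B(i,R),\qquad 
\omega(G)=\lim_{R\to\infty}\operatorname{vol}(R)^{1/R}=\inf_{R\in\mathbb N^+}\operatorname{vol}(R)^{1/R}.
$$
A block matrix has *range* $R$ if its $(i,j)$ block vanishes whenever $d(i,j)>R$. The strong product $G_1\boxtimes G_2$ has distance $\max\{d_1,d_2\}$.

## 2. Preliminaries

### 2.1 Infinite Networks

**Definition 1.** A *network on $G$* consists of subsystems
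$$
\dot x_i=A_ix_i+B_iu_i+\sum_{j:\,d(i,j)=1}D_{ij}x_j,\qquad x_i\in\mathbb R^{n_i},\quad u_i\in\mathbb R^{m_i},
$$
whose dimensions and matrices are uniformly bounded. Some $D_{ij}$ may vanish. We put $\bar n=\max_i n_i$ and write the network as $\dot x=Ax+Bu$ on the $\ell^2$ spaces $\mathbb X$ and $\mathbb U$. It is *stabilizable* if some bounded $K:\mathbb X\to\mathbb U$ makes $\dot x=(A+BK)x$ uniformly globally exponentially stable (UGES).

### 2.2 Consistent Networks

We use the data model of Zaker et al. (2026a), in which the $D_{ij}$ are known. The matrix $Q_i$ stacks the state and input samples of subsystem $i$. The matrix $\tilde{\mathbf X}^{\mathrm d}_i$ contains its noisy derivative samples with the coupling terms subtracted, and $\Psi_i$ bounds the noise. A network is *consistent* with the data if each $S_i=[A_i\ B_i]$ satisfies
$$
(\tilde{\mathbf X}^{\mathrm d}_i-S_iQ_i)(\tilde{\mathbf X}^{\mathrm d}_i-S_iQ_i)^\top\preceq\Psi_i\Psi_i^\top .
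$$
The true network is assumed to be consistent. When all $Q_i$ have full row rank, the *noise ratio* of the data is
$$
\nu=\sup_i\|\Psi_i\|\,\lambda_{\min}(Q_iQ_i^\top)^{-1/2}.
$$
Two consistent networks satisfy $\|(S_i-S_i')Q_i\|\le2\|\Psi_i\|$, and hence
$$
\|S_i-S_i'\|\le2\nu\qquad\text{for all } i. \tag{1}
$$

### 2.3 Small-Gain Certificates

**Definition 2.** A *certificate* of radius $R$ consists of a bounded feedback $K$ of range $R$, quadratic forms $V_i$ on $\mathbb X$, and constants $\underline\alpha,\overline\alpha,\kappa_i>0$ and $\delta_{ij}\ge0$ such that, along $\dot x=(A+BK)x$,
$$
\underline\alpha|x_i|_2^2\le V_i(x)\le\overline\alpha\sum_{j\in\mathcal B(i,R)}|x_j|_2^2, \tag{2a}
$$
$$
\dot V_i(x)\le-\kappa_iV_i(x)+\sum_j\delta_{ij}V_j(x). \tag{2b}
$$
Here $\delta_{ij}=0$ unless $0<d(i,j)\le R$. With $\mathcal K=\operatorname{diag}(\kappa_i)$, $\Delta=(\delta_{ij})$ and the gain operator $\Phi=\mathcal K^{-1}\Delta$ on $\ell^1$, we require
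$$
0<\inf_i\kappa_i\le\sup_i\kappa_i<\infty,\qquad\|\Delta\|_{1,1}<\infty,\qquad r(\Phi)<1. \tag{2c}
$$
The certificate is *robust* if there is $\nu_0>0$ such that, for any data from the network with $\nu\le\nu_0$, it is a certificate for every consistent network.

**Remark 1.** With uniformly bounded controller gains and rates, the design of Zaker et al. (2026a) gives a certificate in which $V_i$ and $u_i$ depend on $x_i$ alone. That restricted form has no converse on any graph. For example, the pair $\dot x_1=x_1+x_2$, $\dot x_2=u_2$ is stabilizable, but (2b) then fails at states supported on the first subsystem.

## 3. Main Results

### 3.1 The Mixing Index

Let $\mathcal T_k$ be the set of finitely supported nonnegative matrices $T=(T_{ij})_{i,j\in\mathbb N^+}$ of range $k$ whose rows and columns have Euclidean norm at most one. Thus $T^{\circ2}$ is a doubly substochastic transition matrix. Put $T^{\odot0}=I$ and
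$$
(T^{\odot s})_{ij}=\max_{j=i_0,i_1,\dots,i_s=i}\ \prod_{t=1}^sT_{i_ti_{t-1}} .
$$
This is the square root of the probability of the most likely $s$-step path from $j$ to $i$.

**Definition 3.** The *mixing index* of $G$ is
$$
\mathfrak m(G)=\sup_{k\ge1}\beta_k^{1/k},\qquad\text{where}\quad
\beta_k=\lim_{s\to\infty}\beta_{k,s}^{1/s},\quad 
\beta_{k,s}=\sup_{T\in\mathcal T_k}\|T^{\odot s}\|.
$$

Since $T^{\odot(s+t)}\le T^{\odot s}T^{\odot t}$, the limit exists and $\beta_{k,s}\ge\beta_k^s$. Since $(T^{\odot s})^{\circ2}\le(T^{\circ2})^s$, we have $T^{\odot s}\in\mathcal T_{sk}$. The row and column sums of $T^{\odot s}$ are therefore at most $\operatorname{vol}(sk)^{1/2}$. Consequently,
$$
\beta_{lk}\ge\beta_k^l,\qquad 1\le\mathfrak m(G)\le\sqrt{\omega(G)}, \tag{3}
$$
where the lower bound on $\mathfrak m(G)$ comes from a matrix with a single diagonal entry equal to one.

### 3.2 Converse Small-Gain Theorems

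**Theorem 1.** *For networks as in Definition 1, the following are equivalent.*

1. *$\mathfrak m(G)=1$.*
2. *Every stabilizable network on $G$ has a certificate.*
3. *Every stabilizable network on $G$ has a robust certificate.*

The radius and the tolerated noise ratio depend on the network. The next theorem quantifies the loss on all other graphs.

**Theorem 2.** *For networks as in Definition 1, the following hold.*

*(a) Let $K$ be bounded and of range $R\ge1$. If, for some $\gamma>0$, the spectrum of $A+BK$ lies in the disc $|z+\gamma|<\gamma\,\mathfrak m(G)^{-R}$, then $K$ belongs to a robust certificate. In particular, a robust certificate exists whenever $\|A+I\|<1/\mathfrak m(G)$.*

*(b) For every $c>1/\mathfrak m(G)$, some network on $G$ with $B=0$ and $\|A+I\|\le c$ has no certificate of any radius.*

**Remark 2.** For $c<1$, the network in (b) is UGES, with Lyapunov function $|x|_2^2$. The obstruction is thus the small-gain step itself. It persists if an uncoupled, unstable, actuated state is added to each subsystem, because $e^{tA}$ remains a submatrix of the closed-loop semigroup under every feedback (see Lemma 1(a)).

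Both theorems rest on a result about the *order spectral radius*
$$
r_o(M)=\lim_{k\to\infty}\big\||M^k|\big\|^{1/k}.
$$
The modulus is taken after the power, so $r(M)\le r_o(M)\le r(|M|)$.

**Theorem 3.** *Every bounded operator $M$ of range $R\ge1$ on $G$, with uniformly bounded block sizes, satisfies*
$$
r_o(M)\le\mathfrak m(G)^R\,r(M). \tag{4}
$$
*Conversely, for every $\lambda<\mathfrak m(G)$, there is a real operator $M$ of range one, with uniformly bounded block sizes, such that $\|M\|\le1$ and $r_o(M)>\lambda$.*

For (4), we show that at large scales a sum over paths can be replaced by its largest term. For the converse, we realize a given $T$ by orthogonal matrices with random signs. The proofs are in the Appendix.

### 3.3 Values of the Index

**Definition 4.** A graph has *few hubs* if there is a function $w$ with $w(R)^{1/R}\to1$ and the following property. For every $R$ and every finite vertex set $Z$, there are vertex sets $\mathcal H(i)$, $i\in Z$, of size at most $w(R)$, such that every walk in $Z$ of length at most $R$ from $j$ to $i$ meets $\mathcal H(i)\cap\mathcal H(j)$.

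**Theorem 4.** *Let all graphs be connected and of bounded degree.*

*(a) If $G$ has few hubs, then $\mathfrak m(G)=1$. This includes Gromov-hyperbolic graphs, graphs excluding a fixed finite minor, and graphs with $\omega(G)=1$.*

*(b) One has $\mathfrak m(G_1\boxtimes G_2)\ge\sqrt{\min\{\omega(G_1),\omega(G_2)\}}$, with equality if both factors have few hubs.*

*(c) If $G$ is a Cayley graph of an amenable group, then $\mathfrak m(G)=\sqrt{\omega(G)}$.*

*(d) Let $0<\lambda<1$. Suppose that arbitrarily large finite subgraphs of $G$ carry symmetric stochastic matrices of range one with all eigenvalues but one, counted with multiplicity, in $[-\lambda,\lambda]$. Then $\mathfrak m(G)\ge1/\lambda$.*

Growth alone therefore does not decide the matter. The converse theorem holds on every hyperbolic graph of bounded degree, whereas on amenable Cayley graphs it holds exactly under subexponential growth. It fails on every strong product of two graphs of exponential growth.

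## 4. Case Studies

**A network attaining the threshold.** Let $G$ be the strong product of two rooted binary trees, so its vertices are pairs $(a,b)$ of binary words. Theorem 4(b) gives $\mathfrak m(G)=\sqrt2$. Consider the scalar subsystems without input
$$
\dot x_{(\emptyset,b)}=-x_{(\emptyset,b)},\qquad
\dot x_{(a\tau,b)}=-x_{(a\tau,b)}+\frac c{\sqrt2}\big(x_{(a,b0)}+(-1)^\tau x_{(a,b1)}\big),
$$
where $\tau\in\{0,1\}$ and $c>0$. The coupling is the butterfly of the fast Walsh–Hadamard transform, and $\|A+I\|=c$. The network is UGES for $c<1$, and it has a certificate for $c<1/\sqrt2$ by Theorem 2(a).

For words $a,b$ of length $l$, exactly one directed path leads from $(\emptyset,b)$ to $(a,\emptyset)$. Hence $|e^{tA}|$ contains a $2^l\times2^l$ block with all entries equal to $e^{-t}(ct/\sqrt2)^l/l!$. For $c\ge1/\sqrt2$ and $t=l$, this gives
$$
\big\||e^{lA}|\big\|\ge e^{-l}l^l/l!\sim(2\pi l)^{-1/2}.
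$$
This rules out a certificate, by Lemma 1(a). Thus one exists if and only if $c<1/\sqrt2$.

**The role of accurate data.** Let $G$ be the rooted binary tree with root $o$, so $\mathfrak m(G)=1$. Take $m_i=1$ and $n_i=3$, with basis $e_0,e_1,e_2$. If $i$ is child number $\tau\in\{1,2\}$ of $j$, put $D_{ij}=\frac54e_0e_\tau^\top$ and $D_{ji}=0$. Consider the data matrices
$$
Q_i=I_4,\qquad \tilde{\mathbf X}^{\mathrm d}_i=[-I_3\ \ 0],\qquad \Psi_i=\tfrac12I_3 .
$$
For $P=\operatorname{diag}(\frac12,2,2)$, every consistent $A_i$ satisfies
$$
2y^\top PA_iy\le-2y^\top Py+\tfrac12\big(|Py|_2^2+|y|_2^2\big)=-\tfrac38y_0^2-\tfrac32(y_1^2+y_2^2).
$$
Each coordinate occurs in at most one coupling term, and $-\frac38\xi^2+\frac54\xi\zeta-\frac32\zeta^2$ is negative definite. So $\sum_ix_i^\top Px_i$ is a common Lyapunov function for all consistent networks under $K=0$.

Nevertheless, they have no common certificate. Fix a vertex $i$ at depth $l$ and take $B=0$. At each proper ancestor $j$ of $i$, choose $A_j=-I+\frac12(e_0e_\tau^\top+e_\tau e_0^\top)$, where $\tau$ points towards $i$. Choose $A_j=-I$ elsewhere, and start from $e_0$ at the root. At each ancestor, $-A_j^{-1}e_0=\frac43e_0+\frac23e_\tau$, and so
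$$
\int_0^\infty x_i(t)\,dt=(5/6)^le_0.
$$
A common certificate would give $(5/6)^l\le\int_0^\infty\Gamma_{io}(t)^{1/2}dt$, with $\Gamma$ as in (5) below. The right side is square summable in $i$ by Minkowski's inequality, whereas $\sum_l2^l(5/6)^{2l}=\infty$. Hence the accuracy requirement in Theorem 1 cannot be replaced by the existence of a common quadratic Lyapunov function.

## Appendix

We write $\mathfrak m=\mathfrak m(G)$ and $\omega=\omega(G)$. The letters $a,b$ denote scalar coordinates, and $a\in i$ means that $a$ belongs to subsystem $i$.

### Proof of Theorem 3: the upper bound

By scaling, it suffices to show that $r(M)<1$ implies $r_o(M)\le\mathfrak m^R$. Take any $k$ large enough that $\|M^k\|\le1$, and put $L=|M^k|$.

*Step 1: the largest path.* Define $T_{ij}=\bar n^{-1/2}\max_{a\in i,\,b\in j}L_{ab}$. The rows and columns of $L$ have norm at most one, so the finite truncations of $T$ lie in $\mathcal T_{kR}$. Monotone convergence gives $\|T^{\odot s}\|\le\beta_{kR,s}$. For $a\in i$ and $b\in j$, we have $(L^{\odot s})_{ab}\le\bar n^{s/2}(T^{\odot s})_{ij}$. Hence $\|L^{\odot s}\|\le\bar n^{1+s/2}\beta_{kR,s}$, and
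$$
\limsup_{s\to\infty}\|L^{\odot s}\|^{1/s}\le\sqrt{\bar n}\;\mathfrak m^{kR}.
$$

*Step 2: the sum over paths.* Fix $p\in(0,1)$ and put $c_l=\big\||M^l|^{\circ p}\big\|$. These numbers are finite because $M^l$ has finite range. They are submultiplicative because $t\mapsto t^p$ is subadditive. Thus $c=\lim_l c_l^{1/l}$ exists. For large $l$, the entries of $|M^l|$ are at most one, so $r_o(M)\le c$.

Nonnegative numbers satisfy $\sum_\pi t_\pi\le(\max_\pi t_\pi)^{1-p}\sum_\pi t_\pi^p$. Applying this to the path expansion of $L^s$ gives
$$
|M^{sk}|\le L^s\le(L^{\odot s})^{\circ(1-p)}\circ(L^{\circ p})^s .
$$
Let $J_{ab}=1$ if the subsystems of $a$ and $b$ are at distance at most $skR$, and $J_{ab}=0$ otherwise. Then $\|J\|\le\bar n\operatorname{vol}(skR)$, and
$$
|M^{sk}|^{\circ p}\le(L^{\odot s})^{\circ p(1-p)}\circ\big((L^{\circ p})^s\big)^{\circ p}\circ J^{\circ(1-p)^2}.
$$
The three exponents sum to one. Testing against nonnegative unit vectors and applying Hölder's inequality yields
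$$
c_{sk}\le\|L^{\odot s}\|^{p(1-p)}\;c_k^{sp}\;\|J\|^{(1-p)^2}.
$$
Take $sk$-th roots, let $s\to\infty$, and then let $k\to\infty$. By Step 1,
$$
c\le\mathfrak m^{Rp(1-p)}\,c^p\,\omega^{R(1-p)^2}.
$$
Therefore $r_o(M)\le c\le\mathfrak m^{Rp}\omega^{R(1-p)}$. Letting $p\to1$ proves (4). ∎

### Proof of Theorem 3: the lower bound

If $\mathfrak m=1$, take $M=I$. Otherwise, the inequality $\beta_{lk}\ge\beta_k^l$ lets us fix $k$ with $\beta_k>5$ and $(\beta_k/5)^{1/k}>\lambda$.

*Step 1: disjoint supports.* Let $Z$ be a finite vertex set. Given $T'\in\mathcal T_k$, let $T$ be obtained by setting its rows and columns in $Z$ to zero. A maximizing path either avoids $Z$ or visits some $z\in Z$ at some step $t$. Hence
$$
(T'^{\odot s})_{ij}\le (T^{\odot s})_{ij}+\sum_{z\in Z}\sum_{t=0}^s(T'^{\odot(s-t)})_{iz}(T'^{\odot t})_{zj}.
$$
Each term in the double sum defines a matrix of rank at most one and norm at most one. So $\|T^{\odot s}\|\ge\|T'^{\odot s}\|-(s+1)\operatorname{Card}Z$. Since $\beta_{k,s}\ge\beta_k^s$, we can inductively choose $s_m\to\infty$ and $T_m\in\mathcal T_k$, supported on pairwise disjoint vertex sets, with
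$$
\|T_m^{\odot s_m}\|\ge\tfrac12\beta_k^{s_m}+1 .
$$

*Step 2: a contraction for each piece.* Fix $(T,s)=(T_m,s_m)$ and a power of two $q\ge\operatorname{vol}(k)$, independent of $m$. Draw $\lceil qT_{ij}^2\rceil$ directed *wires* from $j$ to $i$. At most $2q$ wires enter any vertex, and at most $2q$ leave it.

Let $U$ be an orthogonal matrix of order $2q$ with entries $\pm(2q)^{-1/2}$. At each vertex, assign distinct columns of $U$ to the entering wires and distinct rows to the leaving wires. Give the wires independent uniform signs $\sigma_e$, and put
$$
W_{e'e}=\begin{cases}\sigma_{e'}U_{e'e},&\text{if $e$ ends where $e'$ starts},\\0,&\text{otherwise.}\end{cases}
$$
Up to signs and permutations of rows and columns, $W$ is a direct sum of submatrices of $U$. Hence $\|W\|\le1$ for every choice of signs.

*Step 3: the entries of its powers.* Let $i\ne j$ and $(T^{\odot s})_{ij}>0$. Erase the loops of a maximizing path. Since the entries of $T$ are at most one, this gives a simple path $j=i_0,\dots,i_t=i$, with $1\le t\le s$, of weight at least $(T^{\odot s})_{ij}$.

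Suppose $t\ge2$, and fix wires $e_1$ and $e_t$ on its first and last steps. The entry $f=(W^{t-1})_{e_te_1}$ is a polynomial of degree at most $t-1$ in the signs. Choose any wires $e_2,\dots,e_{t-1}$ on the intermediate steps. The wires $e_2,\dots,e_t$ have distinct starting vertices, so exactly one term in the expansion of $f$ contributes to the monomial $\sigma_{e_2}\cdots\sigma_{e_t}$. Its coefficient has modulus $(2q)^{-(t-1)/2}$. Parseval's identity gives
$$
\mathbb Ef^2\ge(2q)^{-(t-1)}\prod_{l=2}^{t-1}qT_{i_li_{l-1}}^2\ge2^{-s}q^{-1}(T^{\odot s})_{ij}^2 .
$$
Bonami's lemma states that $\mathbb Ef^4\le9^s(\mathbb Ef^2)^2$ for polynomials of degree at most $s$ in independent uniform signs (O'Donnell, 2014, Chapter 9). By Hölder's inequality,
$$
\mathbb E|f|\ge3^{-s}(\mathbb Ef^2)^{1/2}\ge5^{-s}q^{-1/2}(T^{\odot s})_{ij}.
$$
For $t=1$, the same lower bound holds with $f=(W^0)_{e_1e_1}=1$.

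Let $E_+$ and $E_-$ be the vertex–wire incidence matrices for ends and starts, so $\|E_\pm\|\le\sqrt{2q}$. We have shown that
$$
T^{\odot s}\le I+5^s\sqrt q\;E_+\,\mathbb E\Big[\sum_{t=0}^{s-1}|W^t|\Big]E_-^\top .
$$
Taking norms, we find a choice of signs for which
$$
\sum_{t=0}^{s-1}\big\||W^t|\big\|\ge\frac{(\beta_k/5)^s}{4q^{3/2}}.
$$
Now let $W$ be the direct sum of the chosen matrices over all $m$. It is a contraction, and it satisfies the last inequality for every $s=s_m$. As $\beta_k/5>1$, it follows that $r_o(W)\ge\beta_k/5$.

*Step 4: reduction to range one.* For each wire $e$, choose vertices $g_0,\dots,g_k$ from its start to its end, with consecutive vertices equal or adjacent. Place a coordinate $(e,l)$ at $g_l$ for $1\le l\le k$, and define
$$
(Mx)_{(e,l+1)}=x_{(e,l)}\quad(l<k),\qquad (Mx)_{(e',1)}=\sum_eW_{e'e}\,x_{(e,k)}.
$$
Because the supports are disjoint, each vertex receives at most $2qk\operatorname{vol}(k)$ coordinates. Give each unused vertex one coordinate on which $M$ vanishes. Then $M$ has range one and $\|M\|\le1$. Since $W^t$ is a submatrix of $M^{kt}$, we get $r_o(M)\ge(\beta_k/5)^{1/k}>\lambda$. ∎

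### Two lemmas

The first lemma connects certificates with entrywise moduli. Its weights follow Kawan et al. (2021), and its Lyapunov functions are finite-step sums.

**Lemma 1.** *Let $K$ be bounded and of finite range, and let $F=A+BK$.*

*(a) If $K$ belongs to a certificate, then $\big\||e^{tF}|\big\|$ decays exponentially. In particular, the closed loop is UGES.*

*(b) If $r_o(F+\gamma I)<\gamma$ for some $\gamma>0$, then $K$ belongs to a robust certificate.*

*Proof.* (a) Choose $\lambda\in(r(\Phi),1)$ and put $\zeta=\sum_{l\ge0}\lambda^{-l}(\Phi^\top)^l\mathbf 1\in\ell^\infty$. Then $\zeta\ge\mathbf 1$ and $\Phi^\top\zeta\le\lambda\zeta$. The weights $\eta_i=\zeta_i/\kappa_i$ are bounded above and away from zero, and
$$
\eta^\top(\Delta-\mathcal K)\le-\mu\eta^\top,\qquad\mu=(1-\lambda)\inf_i\kappa_i .
$$
Thus the nonnegative matrices $e^{t(\Delta-\mathcal K)}$ have column sums $O(e^{-\mu t})$.

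By (2a), the vector $V(t)=(V_i(x(t)))_i$ is a $C^1$ curve in $\ell^1$. Variation of constants in (2b) gives $V(t)\le e^{t(\Delta-\mathcal K)}V(0)$. Using (2a) again,
$$
|(e^{tF}x)_i|_2^2\le\sum_j\Gamma_{ij}(t)|x_j|_2^2,\qquad\|\Gamma(t)\|_{1,1}\le Ce^{-\mu t}, \tag{5}
$$
where $\Gamma(t)\ge0$ depends only on $G$ and the constants of the certificate.

Fix $a\in i$, and change the signs of the coordinates of $x$ to match row $a$ of $e^{tF}$. The sum in (5) is unchanged, so it also bounds $(|e^{tF}||x|)_a^2$. Summing over $a$ gives $\big\||e^{tF}|\big\|^2\le\bar nCe^{-\mu t}$.

(b) Choose $q$ with $r_o(F+\gamma I)<q<\gamma$. Put $\kappa=\gamma-q$ and $M=(F+\gamma I)/q$. Fix $\sigma>0$ with $q\bar n\sigma^2\le\kappa/4$. Since $r_o(M)<1$, there is $k\ge1$ for which $L=|M^k|$ satisfies $\|L\|<\sigma$. Define
$$
V_i(x)=\sum_{l=0}^{k-1}|(M^lx)_i|_2^2 .
$$
Then (2a) holds with $\underline\alpha=1$ and $R=kR_0$, where $R_0\ge1$ is a range of $K$. The vectors $y_l=(M^lx)_i$ obey $\dot y_l=-\gamma y_l+qy_{l+1}$. Young's inequality gives
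$$
\dot V_i\le-2\kappa V_i+q|(M^kx)_i|_2^2 .
$$

Take $f_0\in\ell^2$ with positive entries, and put $f=\sum_{l\ge0}\sigma^{-2l}(L^\top L)^lf_0$. Then $f>0$ and $L^\top Lf\le\sigma^2f$. By the Cauchy–Schwarz inequality,
$$
(M^kx)_a^2\le\sum_b\frac{(Lf)_aL_{ab}}{f_b}\,x_b^2 .
$$
For each $b$, these coefficients sum over $a$ to at most $\sigma^2$. Grouping coordinates and using $|x_j|_2^2\le V_j$, we obtain
$$
q|(M^kx)_i|_2^2\le\sum_jg_{ij}V_j,
$$
where $g\ge0$ has range $R$ and column sums at most $\kappa/4$.

Now keep $K$ and the $V_i$ fixed, and pass to any consistent network. By (1), this adds at most $C'\nu\sum_{j\in\mathcal B(i,R)}V_j$ to $\dot V_i$, with $C'$ independent of $i$ and of the data. Choose $\nu_0>0$ with $C'\nu_0\operatorname{vol}(R)\le\kappa/4$. The gains $g_{ij}+C'\nu_0$, for $d(i,j)\le R$, have column sums at most $\kappa/2$. Absorbing their diagonal into the decay term gives (2b) and (2c), with $\kappa_i=\kappa$ and $\|\Phi\|_{1,1}\le1/2$. ∎

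The second lemma is an instance of stabilization over a C\*-algebra (Bunce, 1985). We include a proof for completeness.

**Lemma 2.** *A stabilizable network has a stabilizing feedback of finite range.*

*Proof.* Stabilizability implies that $A^\top P+PA-PBB^\top P+I=0$ has a bounded self-adjoint solution for which $F_0=A-BB^\top P$ is exponentially stable (Curtain and Zwart, 1995, Section 6.2). Let $\mathfrak A$ be the norm closure of the bounded finite-range operators on the complexification of $\mathbb X$. Both $\mathfrak A$ and the $2\times2$ matrices over it are unital C\*-algebras, and hence closed under inversion. We have
$$
H:=\begin{bmatrix}A&-BB^\top\\-I&-A^\top\end{bmatrix}
=\begin{bmatrix}I&0\\P&I\end{bmatrix}
\begin{bmatrix}F_0&-BB^\top\\0&-F_0^\top\end{bmatrix}
\begin{bmatrix}I&0\\-P&I\end{bmatrix}.
$$
Let $[\Pi_1\ \Pi_2]$ be the Riesz projection of $H$ for the right half-plane, split into block columns. Its blocks lie in $\mathfrak A$, and its kernel is the graph of $P$. Thus $\Pi_1+\Pi_2P=0$ and $[-P\ \ I]\,\Pi_2=I$. It follows that
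$$
P=-(\Pi_2^*\Pi_2)^{-1}\Pi_2^*\Pi_1\in\mathfrak A .
$$
Exponential stability persists under perturbations of small norm. So $K=-B^\top\tilde P$ is stabilizing for a sufficiently close real finite-range approximation $\tilde P$ of $P$. ∎

### Proof of Theorem 2

(a) Inequality (4) gives $r_o(A+BK+\gamma I)<\gamma$, so Lemma 1(b) applies. For the last assertion, take $K=0$ and $R=\gamma=1$.

(b) By Theorem 3, there is a contraction $M$ of range one with $r_o(M)>1/c$. The complex matrices $Y$ with $\big\||Y|\big\|<\infty$ form a unital Banach algebra under this norm, with spectral radius $r_o$. The spectrum of $M$ in this algebra therefore contains $r_o(M)e^{-\mathrm i\phi}$ for some real $\phi$. For $\hat A=-I+ce^{\mathrm i\phi}M$, the spectral mapping theorem gives
$$
\big\||e^{t\hat A}|\big\|\ge e^{t(c\,r_o(M)-1)}\ge1,\qquad t\ge0.
$$
Let $A$ be the real form of $\hat A$, which doubles each block size, and let $B=0$. Then $\|A+I\|\le c$. The real and imaginary parts of $e^{t\hat A}$ are submatrices of $e^{tA}$, so $\big\||e^{tA}|\big\|\ge1/2$ for all $t\ge0$. Lemma 1(a) excludes a certificate. ∎

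### Proof of Theorem 1

Let $\mathfrak m=1$, and take $K$ from Lemma 2. The spectrum of $A+BK$ is a compact subset of the open left half-plane, so it lies in the disc $|z+\gamma|<\gamma$ for large $\gamma$. Theorem 2(a) gives statement 3, which implies statement 2. If $\mathfrak m>1$, Theorem 2(b) with $1/\mathfrak m<c<1$ gives a UGES network with no certificate. ∎

### Proof of Theorem 4

*A bound from hubs.* Let $G=G_1\boxtimes G_2$, where $G_1$ has few hubs and $G_2$ may be a single vertex. We claim that
$$
\mathfrak m(G)\le\sqrt{\omega(G_2)}. \tag{6}
$$
Write vertices as $i=(i^1,i^2)$, and fix $T\in\mathcal T_k$ and $s$. Apply Definition 4 with $R=sk$, taking for $Z$ the $k$-neighbourhood of the projection of the support of $T$ to $G_1$. For $j$ in that support, put
$$
Y_t(j)=\{z:\ d_1(z^1,\mathcal H(j^1))\le k,\ \ d_2(z^2,j^2)\le tk\}.
$$
This set has at most $y_t=w(sk)\operatorname{vol}_1(k)\operatorname{vol}_2(tk)$ elements.

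Take a maximizing path $j=i_0,\dots,i_s=i$ of positive weight, and join its first coordinates by geodesics. The resulting walk meets $\mathcal H(i^1)\cap\mathcal H(j^1)$, so $i_t\in Y_{s-t}(i)\cap Y_t(j)$ for some $t$. Hence
$$
(T^{\odot s})_{ij}\le\sum_{t=0}^s\ \sum_{z\in Y_{s-t}(i)\cap Y_t(j)}(T^{\odot(s-t)})_{iz}(T^{\odot t})_{zj}.
$$
For each $t$, the inner sum is a product of two matrices. The first has columns of norm at most one and at most $y_{s-t}$ nonzero entries per row. Its norm is at most $\sqrt{y_{s-t}}$ by the Cauchy–Schwarz inequality. By transposition, the second has norm at most $\sqrt{y_t}$. Thus $\beta_{k,s}\le\sum_t\sqrt{y_ty_{s-t}}$. Since $\operatorname{vol}_2(R)\le C_\epsilon(\omega(G_2)+\epsilon)^R$ for every $\epsilon>0$, this proves (6).

*(a)* Apply (6) with $G_2$ a single vertex. It remains to check that the three classes have few hubs. If $\omega(G)=1$, take $\mathcal H(i)=\mathcal B(i,R)$.

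For $h\ge4$, van den Heuvel et al. (2017) prove that every finite $K_h$-minor-free graph has a vertex order with the following property. For each $i$, at most $\binom{R+h-2}{h-2}(h-3)(2R+1)$ vertices $z$ are the least vertex on some path of length at most $R$ from $i$ to $z$. Apply this to the subgraph induced by $Z$, and let $\mathcal H(i)$ consist of these vertices. The least vertex of a walk of length at most $R$ lies in the hub sets of both endpoints.

Suppose that geodesic triangles in $G$ are $\delta$-slim. Fix a vertex $o$ and geodesics $[o,i]$. By connectedness, a geodesic $[i,j]$ contains a point within $\delta$ of both $[o,i]$ and $[o,j]$. Every walk of length at most $R$ from $j$ to $i$ passes within $\delta\log_2R+1$ of each point of $[i,j]$ (Bridson and Haefliger, 1999, Proposition III.H.1.6). Put $\rho=\lceil\delta\log_2R+\delta+2\rceil$. We may therefore take for $\mathcal H(i)$ the vertices of $\mathcal B(i,R)$ within distance $\rho$ of a vertex of $[o,i]$. There are at most $(R+\rho+1)\operatorname{vol}(\rho)$ of them, which is polynomially bounded in $R$.

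*(b)* Given $k$ and $s$, choose for $l=1,2$ a ball $\mathcal B_l\subset G_l$ of radius $sk$ with at least $\omega(G_l)^{sk}$ vertices. Let $o_l$ be its centre. Let $\phi_l$ fix $o_l$ and move every other vertex one step towards it. Put $v=\max_l\operatorname{vol}_l(k)$. On $\mathcal B_1\times\mathcal B_2$, define
$$
T_{ij}=v^{-1/2}\quad\text{if }j^1=\phi_1^k(i^1)\text{ and }i^2=\phi_2^k(j^2),
$$
and $T_{ij}=0$ otherwise. Each row and column has at most $v$ nonzero entries, so $T\in\mathcal T_k$. Every vertex of $\{o_1\}\times\mathcal B_2$ is joined in $s$ steps to every vertex of $\mathcal B_1\times\{o_2\}$. Hence
$$
\beta_{k,s}\ge v^{-s/2}\big(\omega(G_1)\,\omega(G_2)\big)^{sk/2}.
$$
Taking $sk$-th roots and letting $s\to\infty$, then $k\to\infty$, gives the lower bound. For equality, apply (6) with the factors in both orders.

*(c)* Let $J_R$ be the indicator matrix of $d(i,j)\le R$. Testing on indicators of Følner sets gives $\|J_R\|=\operatorname{vol}(R)$. The finite truncations of $\operatorname{vol}(k)^{-1/2}J_k$ lie in $\mathcal T_k$, and $J_k^{\odot s}=J_{sk}$. Therefore $\beta_k\ge\omega^k\operatorname{vol}(k)^{-1/2}$. Taking $k$-th roots gives $\mathfrak m\ge\sqrt\omega$, and (3) gives equality.

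*(d)* We use random-walk entropy, in the spirit of Kaimanovich and Vershik (1983). Let $P_m$ be the given matrices, of sizes $N_m\to\infty$. Let $(X_t)$ be the chain with transition matrix $P_m$ and uniform initial law, and put
$$
h_m(k)=-\mathbb E\log(P_m^k)_{X_kX_0}.
$$
Each column of $P_m^k$ has squared norm at most $\lambda^{2k}+1/N_m$. Jensen's inequality gives
$$
-\log(\lambda^{2k}+1/N_m)\le h_m(k)\le\log\operatorname{vol}(k).
$$
Along a subsequence, $h_m(k)\to h(k)$ for every $k$. The number $h_*=\liminf_kh(k)/k$ is finite and at least $2\log(1/\lambda)$.

The matrix $T=(P_m^k)^{\circ1/2}$ lies in $\mathcal T_k$. Test $T^{\odot s}$ on the constant unit vector, apply Jensen's inequality, and bound the maximal path weight from below by the weight of $X_0,X_k,\dots,X_{sk}$. This gives
$$
\log\|T^{\odot s}\|\ge\log\mathbb E\,\frac{(T^{\odot s})_{X_{sk}X_0}}{(P_m^{sk})_{X_{sk}X_0}}\ge h_m(sk)-\frac s2\,h_m(k).
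$$
Letting $m\to\infty$ and then $s\to\infty$ yields $\log\beta_k\ge kh_*-h(k)/2$. Divide by $k$, and let $k\to\infty$ along a sequence attaining the lower limit. Then $\log\mathfrak m\ge h_*/2\ge\log(1/\lambda)$. ∎
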